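# A SHORT ANALYSIS OF TWO PARTITIONING HEURISTICS FOR GEOMETRIC MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

For $n$ independent uniform points in the unit square, we give a short proof of the theorem of Dyer, Frieze and McDiarmid that joining points in opposite cells of a $k\times k$ grid almost surely gives an asymptotically longest matching or tour, with lengths about $0.3826n$ and $0.7652n$. The proof rests on the triangle inequality and one application of Hoeffding's inequality. It requires $k$ even, $k\to\infty$ and $k=o(\sqrt n)$, which includes the original range of $k$.

heuristics * partitioning * maximum matching * maximum tour

## 1. Introduction

Let $x_1,x_2,\dots$ be independent and uniform on the square $Q=[-\frac12,\frac12]^2$, let $X=\{x_1,\dots,x_n\}$, and write $|\cdot|$ for the Euclidean norm. A *matching* divides $X$ into pairs, so $n$ is even whenever we speak of matchings. A *tour* is a circuit through all of $X$, and here $n$ may have either parity. The length $L$ of a matching or tour is the sum of $|x-y|$ over its edges $xy$. We denote a longest matching by $M_0$ and a longest tour by $T_0$. The constant governing both is

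$$w^*=\int_Q|x|\,\mathrm dx=8\int_0^{\pi/4}\!\!\int_0^{\frac12\sec\theta}r^2\,\mathrm dr\,\mathrm d\theta=\frac{\sqrt2+\log_e(1+\sqrt2)}6\simeq0.3826. \tag{1.1}$$

Dyer, Frieze and McDiarmid [2] proved that, almost surely, $L(M_0)\sim nw^*$ and $L(T_0)\sim2nw^*$, and that linear-time heuristics based on a $k\times k$ grid attain these values asymptotically. They take $k$ even, with $k\to\infty$ and $k=O(n^\alpha)$ for some $\alpha<\frac14$. Their proof has five parts. It moves the points to the cell centres, solves the matching problem on the centres by duality, compares the resulting Riemann sum with (1.1), bounds the number of points in every cell, and splits $M_0$ according to an evenly distributed subsample.

It is well known that no matching is longer than the star joining the points to a fixed centre; see [3,4], and [1] for a recent use. For the cell centres, this is the dual solution used in [2]. Fekete, Meijer, Rohe and Tietze [4, Section 2.4] explain the limit $w^*$ informally in these terms, while studying a heuristic which sorts by angle. Asymptotic optimality of another angular heuristic is conjectured in [6]. We know of no complete analysis of the grid heuristics other than [2]. Applying the star bound to $X$ shortens its upper bound, at the cost of a separate law of large numbers, but leaves the cell counts and the Riemann sum in its lower bound.

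Here we observe that the lower bound is also given by a star. The heuristic empties one cell from each opposite pair, and its matching is, up to a small error, at least twice as long as the star on the points of those cells. By symmetry, every fixed choice of one cell from each pair gives a star of mean length *exactly* $\frac12nw^*$. A single tail estimate therefore gives both bounds, with no cell counts, Riemann sum, auxiliary matching problem or subsample. We obtain both theorems of [2] for all even $k\to\infty$ with $k=o(\sqrt n)$, together with the error bounds given there.

The heuristics and the limits are due to [2]. The device of summing a tail bound over unions of cells is borrowed from the usual proof of the Bretagnolle–Huber–Carol inequality [7, Proposition A.6.6]. Our contribution is the reduction in Lemma 3.1 and its analogue for tours.

## 2. Maximum matching

Let $k=k(n)$ be a positive even integer, and cut $Q$ into $k^2$ square *cells* of side $1/k$. We discard the null event that two points coincide or that some point lies on one of the grid lines. Since $k$ is even, the cells fall into $k^2/2$ *opposite pairs* $\{S,-S\}$. The procedure of [2] is as follows.

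**Matching Heuristic**

*Step A:* Assign each point of $X$ to its cell.

*Step B:* For each opposite pair, repeatedly match an unused point of $S$ with an unused point of $-S$, until at least one of the two cells is *exhausted*, i.e. has no unused point.

*Step C:* Pair off the remaining points in any way.

Call the result $M_H$. Given the floor function, it can be found in time $O(n+k^2)$. The bounds below hold simultaneously for all choices made in Steps B and C.

## 3. Analysis of the matching heuristic

A *half* of $Q$ is a union of cells, one from each opposite pair. There are $2^{k^2/2}$ halves. If $F$ is a half then so is $-F$, and the two partition $Q$ apart from grid lines. Put

$$R(F)=\sum_{x\in X\cap F}|x|,\qquad D=\max_F\,|2R(F)-nw^*|,$$

where the maximum is over all halves.

**Lemma 3.1.** *For even $n$ and $k$, and any $n$ points of $Q$ off the grid lines,*

$$nw^*-D-n/k\leqslant L(M_H)\leqslant L(M_0)\leqslant nw^*+D. \tag{3.1}$$

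**Proof.** Form a half $G$ by taking an exhausted cell from each opposite pair. Summing $|x-y|\leqslant|x|+|y|$ over the edges of $M_0$ gives

$$L(M_0)\leqslant R(G)+R(-G)\leqslant nw^*+D.$$

Step B matches every $x\in X\cap G$ to a point $y\notin G$ in the opposite cell. As $x$ and $-y$ share a cell,

$$|x-y|\geqslant2|x|-|x+y|\geqslant2|x|-\sqrt2/k. \tag{3.2}$$

These edges are distinct, and there are at most $n/2$ of them. Hence

$$L(M_H)\geqslant2R(G)-n/k\geqslant nw^*-D-n/k.\qquad\square$$

It remains to bound $D$. Hoeffding's inequality [5, Theorem 2] states that a sum $Z$ of $n$ independent random variables with values in $[0,b]$ satisfies

$$\Pr(|Z-\mathrm EZ|\geqslant tn)\leqslant2\exp(-2nt^2/b^2)\qquad(t>0).$$

For a fixed half $F$, the quantity $2R(F)=\sum_{i\leqslant n}2|x_i|\mathbf 1_F(x_i)$ is such a sum, with $b=\sqrt2$. Its mean is $nw^*$, because the integrals of $|x|$ over $F$ and $-F$ are equal and add up to $w^*$. Summing over all halves, we obtain

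$$\Pr(D\geqslant tn)\leqslant2^{1+k^2/2}\exp(-nt^2). \tag{3.3}$$

If $k=o(\sqrt n)$ then, for each fixed $t>0$, the right side is eventually below $\exp(-nt^2/2)$ and so is summable in $n$. By the Borel–Cantelli lemma, $D/n\to0$ almost surely. Dividing (3.1) by $n$ now proves

**Theorem 3.2.** *Let the points be independent and uniform on $Q$, and let $k$ be even, with $k\to\infty$ and $k=o(\sqrt n)$. Then, with probability one, $L(M_H)/n$ and $L(M_0)/n$ both tend to $w^*$ as $n\to\infty$ through even values. In particular $L(M_H)/L(M_0)\to1$.*

This contains Theorem 3.2 of [2]. To recover the finite estimate which accompanies it, take $t=1/k$. When $D<n/k$, Lemma 3.1 gives

$$nw^*-2n/k<L(M_H)\leqslant L(M_0)<nw^*+n/k, \tag{3.4}$$

which implies the inequalities (3.6) of [2]. The bound given there for the probability of failure is $\beta=k^2\exp(-n/(2k^4))$. This is informative only if $\beta<1$, which forces $n>4k^4\log_ek>2k^4$. In that case $2^{k^2/2}\leqslant\exp(n/(2k^2))$, and (3.3) yields

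$$\Pr(D\geqslant n/k)\leqslant2\exp(-n/(2k^2))<\beta. \tag{3.5}$$

## 4. Maximum tour

In the tour heuristic of [2], Step B builds one path, possibly empty, for each opposite pair. The path takes unused points from $S$ and $-S$ alternately until one of these cells is exhausted. Step C links the paths and inserts the remaining points anywhere, giving a tour $T_H$. By the triangle inequality an insertion never decreases length, so $L(T_H)$ is at least the total length of the paths.

Again form a half $G$ from exhausted cells. The paths have at most $n$ edges in all. Each edge has exactly one end $x$ in $G$, and satisfies (3.2). Every point of $X\cap G$ lies on a path, so on summing (3.2) each term $2|x|$ is counted twice, except at the ends of paths. At most two terms are lost per path, hence at most $k^2$ altogether, and each is at most $\sqrt2$. Therefore

$$L(T_H)\geqslant4R(G)-\sqrt2\,k^2-\sqrt2\,n/k.$$

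Summing $|x-y|\leqslant|x|+|y|$ round $T_0$ gives $L(T_0)\leqslant2R(G)+2R(-G)$. Thus, for $n$ of either parity,

$$2nw^*-2D-\sqrt2\,(k^2+n/k)\leqslant L(T_H)\leqslant L(T_0)\leqslant2nw^*+2D. \tag{4.1}$$

The proof that $D/n\to0$ did not use the parity of $n$, so we have

**Theorem 4.1.** *Let the points be independent and uniform on $Q$, and let $k$ be even, with $k\to\infty$ and $k=o(\sqrt n)$. Then, with probability one, $L(T_H)/n$ and $L(T_0)/n$ both tend to $2w^*$ as $n\to\infty$. In particular $L(T_H)/L(T_0)\to1$.*

The finite estimate also carries over. If $\beta<1$ then $n>2k^4\geqslant4k^3$, so $\sqrt2\,(k^2+n/k)<2n/k$. Hence, outside the event in (3.5),

$$2nw^*-4n/k<L(T_H)\leqslant L(T_0)<2nw^*+2n/k,$$

which implies the inequalities (4.1) of [2].

## 5. Conclusions and comments

Both heuristics and both optima are controlled by the single random variable $D$. Uniformity served only to exclude null events, to give $F$ and $-F$ equal weight, and to evaluate (1.1). The proofs therefore apply unchanged to independent samples from any density $f$ on $Q$ with $f(-x)=f(x)$, with $w^*$ replaced by $\mathrm E|x_1|$.

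Finally, the condition $k=o(\sqrt n)$ in Theorem 3.2 cannot be weakened while Step C remains arbitrary. Suppose that $k^2\geqslant cn$ for some $c>0$ and infinitely many even $n$. Let $Y$ count the points of the corner square $[\frac14,\frac12]^2$ left unused by Step B. A point is certainly left unused if its opposite cell contains no point of $X$. Since $1-u\geqslant4^{-u}$ on $[0,\frac12]$, for these $n$ we have

$$\mathrm EY\geqslant\tfrac1{16}n(1-k^{-2})^{n-1}\geqslant\tfrac1{16}4^{-1/c}n.$$

Let Step C begin by pairing these points among themselves. This creates at least $(Y-1)/2$ edges $xy$, each with $|x-y|\leqslant\sqrt2/4$ and $|x|+|y|\geqslant\sqrt2/2$. Consequently

$$\mathrm EL(M_H)\leqslant nw^*-\tfrac{\sqrt2}8(\mathrm EY-1).$$

By bounded convergence, $L(M_H)/n$ cannot tend almost surely to $w^*$. But $L(M_0)/n$, which does not depend on $k$, still does so. Hence $L(M_H)/L(M_0)$ does not tend almost surely to 1.
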